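# Tikhonov Regularized Poisson Likelihood Estimation: A Short Proof of Well-Posedness and a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

A nonnegative image can be estimated from photon counts by minimizing the negative Poisson log-likelihood plus a squared $L^2$ norm. Bardsley and Laobeul stated a well-posedness theorem and a convergence theorem for this method. Their setting has bounded nonnegative data, a positive background, and nonnegativity-preserving blurring operators that converge in the $L^1$ operator norm. We base the analysis of this setting on one midpoint inequality, with no weak compactness, weak lower semicontinuity, or passage to subsequences. Well-posedness follows in every $L^p$ with $1\le p<\infty$, and also in $L^\infty$ when the exact operator is compact on $L^1$. The convergence theorem is false as stated. For an injective operator bounded on $L^2$ and an object in $L^2$, we prove that its parameter condition gives weak convergence in $L^2$. A stronger condition, which can always be met, gives norm convergence for $1\le p\le2$. Two examples show that the original condition does not give norm convergence for any $p$, and that for $p>2$ every parameter choice can fail.

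**Keywords:** Tikhonov regularization, Poisson likelihood, ill-posed problems, nonnegativity constraints, uniform convexity.

**AMS Subject Classification:** 65J20, 65J22, 47A52.

## 1 Introduction

A CCD camera records a blurred and noisy version of an object $u_{\rm exact}\ge0$, defined on a bounded domain $\Omega\subset\mathbb R^2$. Let $A$ be the blurring operator and let $z=Au_{\rm exact}$. In the noise model of [12], there is a background of intensity $\gamma>0$, and readout noise of variance $\sigma^2>0$ is treated as a further Poisson count. Put

$$b=\gamma+\sigma^2,\qquad y=z+b,\qquad h(t,\eta)=t-\eta\log(1+t/b).$$

The regularized negative log-likelihood is

$$T_\alpha(u)=\int_\Omega h(Au,y)\,dx+\frac\alpha2\|u\|_2^2, \tag{1}$$

and the estimation problem is

$$\min_{u\in\mathcal C_p}T_\alpha(u),\qquad \mathcal C_p=\{u\in L^p(\Omega)\mid u\ge0\text{ a.e.}\}. \tag{2}$$

For $\alpha>0$, the value of $T_\alpha$ outside $L^2(\Omega)$ is $+\infty$. The functional (1) differs from that of Bardsley and Laobeul [3] only by a term independent of $u$.

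Suppose that $A$ and $z+\gamma$ are known through approximations $A_n$ and $z_n$. Replacing $A$ by $A_n$ and $y$ by $y_n=z_n+\sigma^2$ in (1) defines $T_{\alpha,n}$. Let $u_\alpha$ and $u_{\alpha,n}$ denote the minimizers of $T_\alpha$ and $T_{\alpha,n}$.

Two main results are stated in [3]. The first, [3, Theorem 2.7], is that (2) is well-posed: for $\alpha>0$ the minimizers exist and are unique, and $u_{\alpha,n}\to u_\alpha$ in $L^p(\Omega)$. The second, [3, Theorem 2.8], is that $u_{\alpha_n,n}\to u_{\rm exact}$ in $L^p(\Omega)$ for $p\ge1$ whenever $\alpha_n\to0$ and

$$\rho_n=\frac{T_{0,n}(u_{\rm exact})-\inf_{\mathcal C_2}T_{0,n}}{\alpha_n} \tag{3}$$

is bounded. We write an infimum because we do not need it to be attained.

We prove the first result in full. The second is false, so we prove a corrected version: bounded $\rho_n$ gives weak convergence in $L^2(\Omega)$, and $\rho_n\to0$ gives norm convergence for $1\le p\le2$. The hypotheses are those used in [3] and are listed in Section 2.

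In [3], norm convergent subsequences are drawn from sequences bounded in $L^2(\Omega)$. The analogous step is valid for the bounded variation penalty of [1], which supplies a compact embedding, but it is not valid here. A framework for other penalties was later given in [2].

The standard rigorous approach to such problems is the direct method. It was developed for general fit-to-data functionals in [11]; see [8, Theorem 3.4] and [10, Theorem 2.1] for concise formulations, and [5, 9] for operator errors. One extracts weakly convergent subsequences, identifies their limits by lower semicontinuity, and returns to the full sequence by uniqueness. Norm convergence takes a further argument. This is done separately for stability and for convergence, and by itself it gives no $L^p$ convergence for $p>2$.

Here those steps are replaced by an inequality that bounds the distance between two near-minimizers. Its ingredients are classical. Evaluating a functional at a midpoint is the usual proof of the Hilbert space projection theorem, and Csiszár [6] used this device for the Kullback–Leibler divergence in its other argument. Deducing stability from quadratic growth is standard in optimization [4]. The projection formula (9) is familiar from optimal control [13], and the comparison with $u_{\rm exact}$ in (13) comes from the least squares theory [7]. Our contribution is the resulting short proof in the setting of [3], together with the counterexamples.

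Section 2 contains the proofs, Section 3 the counterexamples, and Section 4 a summary.

## 2 Theoretical Analysis

We write $\langle f,g\rangle=\int_\Omega fg\,dx$, $f_+=\max\{f,0\}$ and $\mathcal C=\mathcal C_2$. The symbol $\|A\|$ denotes the operator norm on $L^1(\Omega)$. The adjoint $A^*$ acts on $L^\infty(\Omega)$ with the same norm.

The following assumptions hold throughout.

- The linear operators $A$ and $A_n$ are bounded on $L^1(\Omega)$ and preserve nonnegativity.
- We have $u_{\rm exact}\in\mathcal C_1$, and the functions $z=Au_{\rm exact}$ and $z_n$ are nonnegative and essentially bounded.
- The error $\delta_n=\|A_n-A\|+\|z_n-(z+\gamma)\|_\infty$ tends to zero.

In [3], $A$ is also assumed compact, without the space being named. We need compactness only for stability at $p=\infty$. There we take the space to be $L^1(\Omega)$, in which [3] measures its operators.

Fix $K$ with $\|A\|,\|A_n\|\le K$, and $M\ge1$ with $y,y_n\le Mb$. For $t\ge0$ and $0\le\eta\le Mb$,

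$$|\partial_th|=\Big|1-\frac{\eta}{t+b}\Big|\le M,\qquad |\partial_\eta h|=\log(1+t/b)\le t/b. \tag{4}$$

Consequently, for $u,v\in\mathcal C_1$ and $c=M+K/b$,

$$|T_0(u)-T_0(v)|\le MK\|u-v\|_1, \tag{5}$$

$$|T_{0,n}(u)-T_0(u)|\le c\,\delta_n\|u\|_1. \tag{6}$$

For $\eta>0$, the function $h(\cdot,\eta)$ is convex on $(-b,\infty)$ and is smallest at $t=\eta-b$. Hence, for $u\in\mathcal C_1$,

$$T_0(u)\ge T_0(u_{\rm exact}),\qquad T_{0,n}(u)\ge\int_\Omega h(y_n-b,y_n)\,dx>-\infty. \tag{7}$$

In particular, all infima below are finite.

**THEOREM 2.1** *(Midpoint Inequality) For $\alpha\ge0$ and $u,v\in\mathcal C$,*

$$\frac\alpha4\|u-v\|_2^2+\sigma^2\left\|\frac{Au-Av}{Au+Av+2b}\right\|_2^2\le T_\alpha(u)+T_\alpha(v)-2\inf_{\mathcal C}T_\alpha. \tag{8}$$

*The same holds with $A_n$ and $T_{\alpha,n}$ in place of $A$ and $T_\alpha$.*

*Proof* Let $s=Au+b$, $t=Av+b$ and $q=(s-t)/(s+t)$, so that $4st/(s+t)^2=1-q^2$. With the parallelogram law, this gives

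$$T_\alpha(u)+T_\alpha(v)-2T_\alpha\Big(\frac{u+v}2\Big)=\frac\alpha4\|u-v\|_2^2-\int_\Omega y\log(1-q^2)\,dx.$$

Now use $(u+v)/2\in\mathcal C$, $-\log(1-q^2)\ge q^2$ and $y\ge\sigma^2$. The perturbed case is identical, since $y_n\ge\sigma^2$. $\square$

The first term in (8) will give well-posedness. The second remains when $\alpha=0$ and will give convergence.

### 2.1 Well-Posedness

In this subsection $\alpha>0$.

**COROLLARY 2.2** *(Existence and Uniqueness of Minimizers) For every $1\le p\le\infty$, $T_\alpha$ has a unique minimizer $u_\alpha$ over $\mathcal C_p$. It does not depend on $p$, and it is the only solution in $\mathcal C$ of*

$$\alpha u=(A^*r)_+,\qquad r=\frac{y}{Au+b}-1. \tag{9}$$

*Moreover, $0\le u_\alpha\le MK/\alpha$. The same statements hold for $T_{\alpha,n}$, with $A_n,y_n$ in place of $A,y$.*

*Proof* By (8), a minimizing sequence in $\mathcal C$ is Cauchy in $L^2(\Omega)$. By (5), its limit is a minimizer. By (8) again, two minimizers coincide.

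Since $T_\alpha$ is convex, $u\in\mathcal C$ is the minimizer exactly when the one-sided derivative at $u$ toward every $v\in\mathcal C$ is nonnegative. The bound (4) permits differentiation under the integral, so this condition reads

$$\langle\alpha u-A^*r,\,v-u\rangle\ge0\qquad\text{for all }v\in\mathcal C.$$

It says that $u$ is the $L^2$ projection of $A^*r/\alpha$ onto $\mathcal C$, which is (9). As $|r|\le M$, we get $u_\alpha\le MK/\alpha$.

Thus $u_\alpha$ belongs to every $\mathcal C_p$. Each element of $\mathcal C_p$ at which $T_\alpha$ is finite belongs to $\mathcal C$, so $u_\alpha$ is also the unique minimizer over $\mathcal C_p$. The argument applies unchanged to $T_{\alpha,n}$. $\square$

**COROLLARY 2.3** *(Stability of Minimizers) For $1\le p<\infty$, there is a constant $c_p$, independent of $n$ and $\alpha$, such that*

$$\|u_{\alpha,n}-u_\alpha\|_p\le\frac{c_p}{\alpha}\,\delta_n^{1/\max\{p,2\}}. \tag{10}$$

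*If $A$ is compact on $L^1(\Omega)$, then also $\|u_{\alpha,n}-u_\alpha\|_\infty\to0$.*

*Proof* Write $u=u_\alpha$ and $u_n=u_{\alpha,n}$. Both take values in $[0,MK/\alpha]$. Since $T_{\alpha,n}(u_n)\le T_{\alpha,n}(u)$, inequalities (8) and (6) give

$$\frac\alpha4\|u_n-u\|_2^2\le T_\alpha(u_n)-T_\alpha(u)\le c\,\delta_n(\|u_n\|_1+\|u\|_1)\le\frac{2cMK|\Omega|}{\alpha}\,\delta_n. \tag{11}$$

This is (10) for $p=2$. The case $p<2$ follows from Hölder's inequality, and the case $p>2$ from

$$\|u_n-u\|_p^p\le(MK/\alpha)^{p-2}\|u_n-u\|_2^2.$$

For $p=\infty$, let $r$ and $r_n$ be the functions in (9) for the two problems. We have $y_n\to y$ and $A_nu_n\to Au$ in $L^1(\Omega)$. The numerators in (9) are uniformly bounded and the denominators are at least $b$, so $r_n\to r$ in $L^1(\Omega)$.

The functionals $f\mapsto\langle r_n-r,f\rangle$ on $L^1(\Omega)$ therefore tend to zero on the dense subspace $L^\infty(\Omega)$. Their norms are at most $2M$, so they tend to zero uniformly on relatively compact sets. Applied to the image of the unit ball under $A$, this says that $\|A^*(r_n-r)\|_\infty\to0$. By (9),

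$$\alpha\|u_n-u\|_\infty\le\|A_n^*r_n-A^*r\|_\infty\le M\delta_n+\|A^*(r_n-r)\|_\infty\to0.\qquad\square$$

Together, the two corollaries establish [3, Theorem 2.7].

**THEOREM 2.4** *(Well-Posedness) Under the standing assumptions, problem (2) is well-posed for all $\alpha>0$ and $1\le p<\infty$. If $A$ is compact on $L^1(\Omega)$, it is also well-posed for $p=\infty$.*

### 2.2 Convergence of Minimizers

We now let the regularization parameter tend to zero. Three more hypotheses of [3] enter:

- $A$ is bounded on $L^2(\Omega)$. In [3], it has a square integrable kernel.
- $A$ is injective on $L^2(\Omega)$. This is implicit in the assertion of [3] that $T_0$ is strictly convex.
- $u_{\rm exact}\in L^2(\Omega)$. This is used in [3, (26)].

**THEOREM 2.5** *(Convergence of Minimizers) In addition to the standing assumptions, let $A$ be bounded and injective on $L^2(\Omega)$, and let $u_{\rm exact}\in\mathcal C$. Suppose that $\alpha_n>0$, that $\alpha_n\to0$, and that $\rho_n$ in (3) is bounded. Then $u_{\alpha_n,n}\to u_{\rm exact}$ weakly in $L^2(\Omega)$, and*

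$$\limsup_{n\to\infty}\|u_{\alpha_n,n}-u_{\rm exact}\|_2^2\le2\limsup_{n\to\infty}\rho_n. \tag{12}$$

*In particular, if $\rho_n\to0$, the convergence is strong in $L^p(\Omega)$ for $1\le p\le2$.*

*Proof* Write $u_n=u_{\alpha_n,n}$ and $e_n=u_n-u_{\rm exact}$. The minimality of $u_n$ gives

$$\frac{\alpha_n}2\big(\|u_n\|_2^2-\|u_{\rm exact}\|_2^2\big)\le T_{0,n}(u_{\rm exact})-T_{0,n}(u_n)\le\alpha_n\rho_n. \tag{13}$$

Hence $\{u_n\}$ is bounded in $L^2(\Omega)$. The first inequality in (13), together with (6), yields

$$T_0(u_n)-T_0(u_{\rm exact})\le\frac{\alpha_n}2\|u_{\rm exact}\|_2^2+c\,\delta_n(\|u_n\|_1+\|u_{\rm exact}\|_1)\to0.$$

By (7), $u_{\rm exact}$ minimizes $T_0$. So (8), with $\alpha=0$, shows that $Ae_n/(Au_n+z+2b)\to0$ in $L^2(\Omega)$. The denominators are bounded in $L^2(\Omega)$, and the Cauchy–Schwarz inequality gives $\|Ae_n\|_1\to0$.

Thus $\langle e_n,A^*\varphi\rangle\to0$ for each $\varphi\in L^\infty(\Omega)$. The functions $A^*\varphi$ are dense in $L^2(\Omega)$, because a function orthogonal to all of them lies in the null space of $A$. Since $\{e_n\}$ is bounded, it tends weakly to zero. Finally, (13) gives

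$$\|e_n\|_2^2=\|u_n\|_2^2-\|u_{\rm exact}\|_2^2-2\langle u_{\rm exact},e_n\rangle\le2\rho_n-2\langle u_{\rm exact},e_n\rangle,$$

and (12) follows. $\square$

The condition $\rho_n\to0$ can always be met. Let $f_n=A_nu_{\rm exact}+b$. By (7), the tangent line inequality for $h(\cdot,y_n)$ at $f_n-b$, and (4),

$$\alpha_n\rho_n\le\int_\Omega\frac{(f_n-y_n)^2}{f_n}\,dx\le M\|f_n-y_n\|_1\le M(\|u_{\rm exact}\|_1+|\Omega|)\,\delta_n. \tag{14}$$

It therefore suffices that $\alpha_n\to0$ and $\delta_n/\alpha_n\to0$. One such choice is $\alpha_n=\sqrt{\delta_n}+1/n$.

## 3 Two Counterexamples

The norm convergence in Theorem 2.5 carries two restrictions that are absent from [3, Theorem 2.8], namely $\rho_n\to0$ and $p\le2$. We show that neither can be dropped. This section is not used in the proofs above.

In both examples, $\Omega=(0,1)^2$, $A_n=A$ and $u_{\rm exact}$ is bounded. The operator $A$ has a bounded nonnegative kernel, is compact on $L^1(\Omega)$ and $L^2(\Omega)$, and is injective on $L^2(\Omega)$. The positive constants $\gamma$ and $\sigma^2$ are arbitrary.

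### 3.1 A Bounded Quotient Does Not Give Norm Convergence

As in the least squares theory [7], we put the data error along an eigenvector whose squared eigenvalue equals the regularization parameter.

Let $w_0=1,w_1,w_2,\dots$ be an orthonormal basis of $L^2(\Omega)$ with values $\pm1$, such as the products of Walsh functions. Define

$$Au=\sum_{k\ge0}2^{-k}\langle u,w_k\rangle w_k,\qquad u_{\rm exact}=1.$$

The kernel is symmetric and takes values in $[0,2]$. The series converges in operator norm on $L^1(\Omega)$ and $L^2(\Omega)$, so $A$ is compact on both. It is injective on $L^2(\Omega)$ because the $w_k$ form a basis. Here $y=1+b$.

For $n\ge1$, put $s=2^{-n}$ and $d=1/(3+b)$, and choose

$$\alpha_n=s^2,\qquad y_n=(1+b+dsw_n)(1+s^2+dsw_n).$$

Since $w_n^2=1$, we have $y_n=Av_n+b$, where

$$v_n=1+(1+b+d^2)s^2+d(2+b+s^2)w_n\ge0.$$

Thus $z_n=Av_n+\gamma$ is nonnegative. By (7), $v_n$ minimizes $T_{0,n}$, so the infimum in (3) is attained, as is assumed in [3].

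We have $\delta_n=\|y_n-y\|_\infty=O(s)$. The first inequality in (14) then gives $\alpha_n\rho_n=O(s^2)$, so $\rho_n$ is bounded. All hypotheses of [3, Theorem 2.8] are satisfied.

Now take $u=1+dw_n\ge0$. Then $Au+b=1+b+dsw_n$, and

$$A^*\Big(\frac{y_n}{Au+b}-1\Big)=A^*(s^2+dsw_n)=s^2(1+dw_n)=\alpha_nu.$$

By Corollary 2.2, $u=u_{\alpha_n,n}$. Hence

$$\|u_{\alpha_n,n}-u_{\rm exact}\|_p=d\qquad\text{for all }n\ge1\text{ and }1\le p\le\infty.$$

The conclusion of [3, Theorem 2.8] therefore fails for every $p$.

### 3.2 Every Parameter Choice Can Fail for $p>2$

Divide $\Omega$, up to a null set, into the strips $S_k=(4^{-k-1},4^{-k})\times(0,1)$, $k\ge0$. For a function $u$ on $\Omega$, define $u^{(k)}(x)=u(4^{-k}x_1,x_2)$ for $x\in S_0$. Then

$$\|u^{(k)}\|_{L^p(S_0)}=4^{k/p}\|u\|_{L^p(S_k)}. \tag{15}$$

Define a nonnegativity-preserving operator $R$ by

$$(Ru)^{(0)}=0,\qquad (Ru)^{(k)}=u^{(k)}+2^ku^{(0)}\quad(k\ge1).$$

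By (15), $\|Ru\|_1\le\|u\|_1$. If $u\in L^2(\Omega)$ and $Ru=0$, then (15) gives $\|u\|_{L^2(S_k)}=\|u\|_{L^2(S_0)}$ for every $k$, which forces $u=0$. For $f\in L^\infty(\Omega)$, a change of variables shows that $g=R^*f$ agrees with $f$ off $S_0$ and satisfies

$$g^{(0)}=\sum_{k\ge1}2^{-k}g^{(k)}. \tag{16}$$

Next let $Bf(x)=\int_\Omega e^{x\cdot\xi}f(\xi)\,d\xi$. This operator is compact on $L^1(\Omega)$ by the Arzelà–Ascoli theorem. It is also injective there: if the entire function $Bf$ vanishes on $\Omega$, then all moments of $f$ vanish, and so $f=0$.

Set $A=BR$. This operator is compact on $L^1(\Omega)$ and injective on $L^2(\Omega)$. By the description of $R^*$, its kernel takes values in $[1,e^2]$, so it is compact on $L^2(\Omega)$ as well. Let $u_{\rm exact}$ be the indicator function of $S_0$.

Let $u$ be the regularized solution for any $\alpha>0$ and any bounded nonnegative data. By (9), $u=g_+$ for some $g$ satisfying (16). Hence

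$$u^{(0)}\le\sum_{k\ge1}2^{-k}u^{(k)}.$$

The error $v=u-u_{\rm exact}$ has $v^{(0)}=u^{(0)}-1$ and $v^{(k)}=u^{(k)}$ for $k\ge1$. Therefore

$$1\le\sum_{k\ge0}2^{-k}|v^{(k)}|\qquad\text{a.e. on }S_0.$$

Take norms in $L^p(S_0)$, apply (15), and sum the geometric series. The result is

$$\|u-u_{\rm exact}\|_p\ge(3/4)^{1/p}\big(1-2^{2/p-1}\big)>0\qquad(2<p\le\infty).$$

This bound is independent of $\alpha$ and of the data. It holds even for exact data, when $\rho_n=0$.

## 4 Conclusions

The well-posedness theorem of [3] follows from the midpoint inequality (8), the elementary estimates (5) and (6), and the optimality condition (9). For finite $p$, the proof needs neither compactness nor injectivity of $A$, and it gives the explicit stability estimate (10).

The same inequality, with $\alpha=0$, governs the limit $\alpha_n\to0$. Under the hypotheses of Theorem 2.5, a bounded quotient (3) gives weak convergence in $L^2(\Omega)$, and a vanishing quotient gives norm convergence for $1\le p\le2$. The examples of Section 3 show that the stronger assertion of [3, Theorem 2.8] does not hold.
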